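# SHARP SNR BOUNDARIES FOR FEATURE BAGGING: FIXED SIGNALS, CORRELATED SEARCH, AND CART FORESTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how weak a signal must be for feature bagging to improve an adaptive search, with no prior on the signal. We measure the signal-to-noise ratio (SNR) as the largest signal coefficient divided by the expected largest noise coefficient. Suppose $B$ fits each search a fraction $\gamma$ of the feature groups, and correlations between groups are at most $\mu$. Bagging then lowers risk with probability tending to one whenever the SNR stays below $(1-B^{-1})(1-\mu)/(2-\gamma)$, and this constant is optimal. For designs with bounded spectrum, the gain in expected risk can persist up to SNR one, for example when $\gamma=1/3$ and $B\ge27$. For forests of growing depth with binned, locally dependent features, we obtain an explicit boundary in both in-sample and population risk. It is optimal at every fixed depth and tends to $(1-B^{-1})/2$ as the depth increases.

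## 1 INTRODUCTION

A random forest lets each split inspect only $m$ of the $p$ features and averages $B$ such trees (Breiman, 2001). Experiments indicate that this *feature bagging* helps at low SNR (Mentch & Zhou, 2020). We ask how low the SNR must be for the improvement to hold for every signal.

Anonymous (2026) gives an exact comparison on average over an isotropic Gaussian signal. For a fixed signal $\beta$ and feature covariance $\Sigma$, Theorem 2.2 of that paper bounds the risk change in one regression step by

$$2A_\beta-(1-B^{-1})\,\lambda_{\min}(\Sigma)\,\frac mp\Big(1-\frac mp\Big)M+o_P(M). \tag{1}$$

Here $M$ is the best training improvement and $A_\beta$ is the signal alignment lost by restricting the search. The resulting weak-signal condition, their Proposition B.1, degenerates when $m/p$ or $\lambda_{\min}(\Sigma)$ tends to zero. Their recursive SNR result, Theorem 3.1(ii), needs the Gaussian prior and a common projection geometry. Its weak-signal conclusion also assumes that restriction does not increase the fitted energy.

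The obstacle is that the noise decides which candidates win, and hence how much signal each fit contains. We use a symmetry of the noise to show that the winner of a restricted search cannot point substantially against the signal, whatever the correlations. For trees, we show that only a few of the possible paths are reachable, and that the splits on these paths are mutually orthogonal.

**Contributions.** First, we prove a sharp fixed-signal boundary for grouped search. It allows arbitrary correlation within groups, singular Gram matrices, and $m=o(p)$. Under the hypotheses of (1), we enlarge the negative term by a factor of at least $p/m$, and the new coefficient is optimal.

Second, we show that expected risk improves over a wider range. For orthogonal designs, we characterize the pairs $(\gamma,B)$ for which this range contains every signal below the noise level.

Third, we prove a sharp fixed-signal boundary for forests of classification and regression trees (CART). It needs no prior and no fitted-energy condition, and it covers population risk.

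### 1.1 Related work

We take the grouped-search model and the alignment term from Anonymous (2026). The underlying ensemble identity is that of Krogh & Vedelsby (1994).

The closest other result is due to Chen et al. (2026), who represent randomized forward selection by rank weights. They consider an orthogonal design, an infinite ensemble, and a fixed number of steps. They show that some $m<p$ lowers expected risk when the $k$ nonzero coefficients are at most

$$\frac{\sigma}{\sqrt n}\max\Big\{1,\ \sqrt2\big(\sqrt{\log p}-\sqrt{\log k}-\sqrt{\log\log p}\big)\Big\}.$$

Our conditions do not involve sparsity, allow correlation, and apply to a prescribed $m$ and $B$. They include the regime in which signal and noise features compete for the top ranks, which is where the sharp constants arise. Our recursive result concerns trees, so it does not contain their multistep result.

Other accounts study bias reduction (Liu & Mazumder, 2025), stability (Ma & Sun, 2026), population splitting rules (Mei et al., 2026), and the effect of correlation on split frequencies under a null response (Durst et al., 2026).

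Our lower bounds use the rare-and-weak calibration familiar from Donoho & Jin (2004). The tree proof uses the orthonormal stump expansion (Klusowski & Tian, 2024), uniform concentration over cells in the spirit of Wager & Walther (2015), and the first-moment path count standard for branching random walks.

**Notation and roadmap.** Write $\theta=1-B^{-1}$ and $\gamma_p=m/p$. Limits are taken as $p\to\infty$ with $B$ fixed. In each model, $\Gamma$ is the risk of the ensemble minus the risk of full search. Both risks condition on the training data and average over feature subsets, so bagging helps when $\Gamma<0$. Section 2 treats one search and Section 3 treats forests. All proofs are in the appendix.

## 2 FIXED-SIGNAL THEORY FOR GROUPED SEARCH

### 2.1 Grouped search and rank probabilities

Observe $Z=F+\omega W$ in a finite-dimensional Hilbert space, where $F$ is fixed, $\omega>0$, and $W$ is standard Gaussian. Each group $j\in[p]$ is a finite set of unit atoms $\phi_{j\ell}$. It proposes the fit $\langle Z,\phi\rangle\phi$ of largest norm among its atoms.

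Order the proposals by decreasing norm as $h_{(1)},\dots,h_{(p)}$, with a fixed tie rule. Full search returns $h_{(1)}$. Restricted search returns the best proposal in a uniform $m$-subset $\xi$ of the groups. The ensemble $\bar h_B$ averages $B$ independent restricted fits, and

$$\Gamma=\mathbb E_\xi\|\bar h_B-F\|^2-\|h_{(1)}-F\|^2 .$$

Let $\pi_r$ be the probability that restricted search returns rank $r$. Let $s_p$ be the probability that two independent searches return the same group. Counting subsets gives

$$\pi_r=\binom{p-r}{m-1}\Big/\binom pm,\qquad \sum_{r>K}\pi_r\le(1-\gamma_p)^K,\qquad s_p=\sum_r\pi_r^2\le\pi_1=\gamma_p. \tag{2}$$

If $\gamma_p\to\gamma$, then $\pi_r\to\gamma(1-\gamma)^{r-1}$, and (2) yields $s_p\to s(\gamma):=\gamma/(2-\gamma)$.

### 2.2 A sharp SNR boundary

Let $\mu\in[0,1]$ bound $|\langle\phi_{j\ell},\phi_{k\ell'}\rangle|$ for all $j\ne k$. Define the signal and noise levels

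$$\tau=\max_{j,\ell}|\langle F,\phi_{j\ell}\rangle|,\qquad q=\omega\,\mathbb E\max_{j,\ell}|\langle W,\phi_{j\ell}\rangle| . \tag{3}$$

**Theorem 2.1 (Sharp fixed-signal boundary)**

(i) For every $F$, $m$, $B$, and $x>0$, with probability at least $1-2e^{-x^2/2}$,

$$\Gamma\le\|h_{(1)}\|\,\big\{2(1-\gamma_p)\tau-\theta(1-\mu)(1-s_p)\,q+(1+3x)\omega\big\}. \tag{4}$$

Consequently, if $\mu<1$ is fixed and $\gamma_p\to\gamma\in[0,1)$, then $\Pr(\Gamma<0)\to1$ whenever

$$\limsup\frac\tau q<\rho^*(\mu):=\frac{(1-B^{-1})(1-\mu)}{2-\gamma}. \tag{5}$$

(ii) Let $\gamma\in(0,1)$, $\mu\in[0,1)$, and $\rho\in(\rho^*(\mu),1)$. Take one atom per group, with all pairwise correlations equal to $\mu$. There are signals with $\tau/q\to\rho$ and $\liminf\Pr(\Gamma>0)>0$.

Consider a normalized fixed design whose smallest Gram eigenvalue is at least $\lambda_0$. Proposition B.1 of Anonymous (2026) requires $\limsup\tau/q<\theta\lambda_0\gamma/(4+\theta\lambda_0\gamma)$. One may take $\mu=1-\lambda_0$, so the optimal constant for that class of designs is $\theta\lambda_0/(2-\gamma)$. It stays positive as $\gamma\to0$, and part (i) includes $m=\lceil\sqrt p\,\rceil$.

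Part (ii) also shows where the Gaussian-prior conclusion fails for fixed signals. No positive boundary exists when $B=1$, and none holds uniformly as $\mu\to1$.

### 2.3 Random designs and general covariance

Let $(X_i,Y_i)_{i\le n}$ be independent, with $X_i\sim N(0,\Sigma)$, $\operatorname{diag}\Sigma=1$, $Y_i=X_i^\top\beta+\varepsilon_i$, and $\mathbb E(\varepsilon_i\mid X_i)=0$. Put

$$z=X^\top y/n,\qquad \widehat G=X^\top X/n,\qquad \hat\beta_j=z_j/\widehat G_{jj}.$$

Feature $j$ proposes the coefficient vector $\hat\beta_je_j$, with score $z_j^2/\widehat G_{jj}$. Let $M$ be the largest score, $j_*$ the full-search winner, and $J_\xi$ the restricted winner. Risk is squared distance to $\beta$ in the $\Sigma$ norm. The alignment term is

$$A_\beta=\hat\beta_{j_*}(\Sigma\beta)_{j_*}-\mathbb E_\xi\,\hat\beta_{J_\xi}(\Sigma\beta)_{J_\xi}.$$

**Theorem 2.2 (Optimal general-covariance bound)** Assume $\log p=o(n)$ and $\max_{j\ne k}|\Sigma_{jk}|\le\mu$.

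(i) The risk gap satisfies

$$\Gamma\le2A_\beta-\theta(1-\mu)(1-s_p)M+o_P(M). \tag{6}$$

(ii) Suppose the errors are also independent of $X$ and have a common fixed law with variance $\sigma^2\in(0,\infty)$. Set

$$\tau=\|\Sigma\beta\|_\infty,\qquad \omega^2=(\sigma^2+\beta^\top\Sigma\beta)/n,\qquad q=\omega\,\mathbb E\|N(0,\Sigma)\|_\infty .$$

If $\mu<1$ is fixed, $\gamma_p\to\gamma\in[0,1)$, and (5) holds, then $\Pr(\Gamma<0)\to1$.

(iii) For $\gamma\in(0,1)$ and $\mu\in[0,1)$, neither the boundary (5) nor the limiting coefficient $\theta(1-\mu)\{1-s(\gamma)\}$ in (6) can be increased.

The smallest valid $\mu$ satisfies $1-\mu\ge\lambda_{\min}(\Sigma)$, and $1-s_p\ge1-\gamma_p$. Thus (6) implies (1), and its negative term is at least $p/m$ times as large. Part (ii) removes $A_\beta$ altogether. It permits singular $\Sigma$, dense $\beta$, and $p\gg n$.

### 2.4 Expected risk up to the noise level

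The signals in Theorem 2.1(ii) make bagging worse with positive probability, but bagging may still win on average. In addition, a small number of large correlations should not matter.

Return to Section 2.1, with one atom per group and Gram matrix $\Sigma$. Call $\mu_0\in[0,1)$ a *bulk correlation bound* if, for every $\epsilon>0$,

$$\max_j\#\{k:|\Sigma_{jk}|>\mu_0+\epsilon\}\le p^{o(1)}.$$

Since $\sum_k\Sigma_{jk}^2\le\lambda_{\max}(\Sigma)$, one can take $\mu_0=0$ whenever $\lambda_{\max}(\Sigma)=p^{o(1)}$. Write $\chi(\gamma)=\gamma^{\gamma/(1-\gamma)}$.

**Theorem 2.3 (Bulk correlation and expected risk)** Let $\gamma_p\to\gamma\in(0,1)$.

(i) Suppose $\lambda_{\min}(\Sigma)\ge\lambda_0>0$, $\mu_0$ is a bulk correlation bound, and $\tau\le\rho q$ for a fixed $\rho<1$. If $\rho<\rho^*(\mu_0)$, then $\Pr(\Gamma<0)\to1$. If $\rho<\rho^*(\mu_0)/\chi(\gamma)$, then $\mathbb E\Gamma<0$ for all large $p$. When $\mu_0=0$, the latter covers every $\rho<1$ provided that

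$$(2-\gamma)\,\gamma^{\gamma/(1-\gamma)}\le1-B^{-1}. \tag{7}$$

(ii) Let $\Sigma=I$. If (7) fails, some signals with $\lim\tau/q<1$ have $\mathbb E\Gamma>0$ for all large $p$. Whether or not (7) holds, every $\rho>1$ admits signals with $\tau/q=\rho$ and $\mathbb E\Gamma>0$ for all large $p$.

For the usual regression default $\gamma=1/3$, condition (7) holds exactly when $B\ge27$. For $\gamma=1/2$ it requires $B\ge4$, and for $\gamma=0.3$ it fails for every $B$. Table 1 evaluates the guarantees for the four correlation structures simulated by Anonymous (2026).

Table 1: Values of $\tau/q$ below which improvement is guaranteed, for $\gamma=1/3$ and $B\to\infty$.

| Gram matrix | Their Proposition B.1 | Ours, in probability | Ours, in expectation |
|---|---|---|---|
| Identity | 1/13 | 3/5 | 1 |
| Blocks of five, correlation 0.7 | 1/41 | 3/5 | 1 |
| AR(1), correlation 0.7 | 1/69 | 3/5 | 1 |
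| Equicorrelation 0.5 | 1/25 | 3/10 | $3\sqrt3/10$ |

## 3 FROM ONE SEARCH TO CART FORESTS

The candidates at a tree node depend on earlier splits, which were chosen using the same noise. We control this dependence under assumptions on the design.

Let $Y_i=f(X_i)+\varepsilon_i$ for $i\le n$. The $X_i$ are i.i.d. with law $P$, and the errors are i.i.d. $N(0,\sigma^2)$ and independent of them. Each feature has $L$ prespecified cutpoints, which define $L+1$ bins. Fix $L$ and $c_0>0$, and let the depth $d\ge1$ vary with $p$. Assume:

- **(A1)** Given the bins of all other features, each bin of a feature has probability at least $c_0$.
- **(A2)** There is a graph on $[p]$, with all degrees less than $\Delta$, such that each feature is independent of the collection of its non-neighbors.
- **(A3)** $d\log(\Delta\log p)=o(\log p)$ and $nc_0^{2d}\ge(\log p)^6$.

For bounded $\Delta$, (A3) allows $d=o(\log n/\log\log n)$ when $p$ is a power of $n$. It allows $d$ to be a small multiple of $\log n$ when $\log p=n^{1/10}$.

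Every tree uses all $n$ observations, is grown to depth $d$ by the CART criterion, and predicts by leaf means. It has $N=2^d-1$ splits. The forest $\bar H_B$ draws a fresh $m$-subset at each node, and the greedy tree $H_*$ searches all features. Risk $\mathcal R$ is squared distance to $f$ in $L_2(Q)$, where $Q$ is either the empirical law $P_n$ or the population law $P$.

Let $\tau^2$ be the largest reduction in mean squared training error that one split achieves on the noiseless responses $f(X_i)$. The maximum is over all cells defined by fewer than $d$ splits. Set $q=\sigma\sqrt{2\log p/n}$ and

$$\Psi_d(x)=\sum_{l=1}^d2^{l-1}(1-x^l),\qquad \rho_d^*=\frac{\theta\,\Psi_d\{\gamma/(2-\gamma)\}}{2\,\Psi_d(\gamma)}. \tag{8}$$

**Theorem 3.1 (Sharp recursive boundary)** Assume (A1)–(A3), $\gamma_p\to\gamma\in(0,1)$, and $\Pr(\tau\le\rho q)\to1$ for a fixed $\rho<1$. For $Q=P$, assume also that $\sqrt d\,\|f-\mathbb Ef\|_\infty=o(\sigma)$.

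(i) The risk gap satisfies

$$\Gamma\le2\Psi_d(\gamma)\,q^2\,\{\rho-\rho_d^*+o_P(1)\}. \tag{9}$$

In particular, $\Pr(\Gamma<0)\to1$ if $\rho<\liminf\rho_d^*$.

(ii) If $\tau=o_P(q)$, then, with $\bar Y$ the constant fit,

$$\mathcal R(\bar H_B)-\mathcal R(\bar Y)=q^2\big[N-\theta\,\Psi_d\{\gamma/(2-\gamma)\}\big]+o_P(Nq^2). \tag{10}$$

(iii) Fix $d$ and $\rho\in(\rho_d^*,1)$. There are models with independent binary features that satisfy all the hypotheses and have $\liminf\Pr(\Gamma>0)>0$ for both choices of $Q$.

Because $\gamma^2\le s(\gamma)\le\gamma$, we have $\theta/2\le\rho_d^*\le\theta$. Moreover, $\rho_1^*=\rho^*(0)$ and $\rho_d^*\to\theta/2$ as $d\to\infty$. Hence

$$\rho<\tfrac12(1-B^{-1})$$

guarantees improvement at every permitted depth, and no larger constant does. For $\gamma=1/3$, the boundaries at depths one, two, and three are approximately $0.600\theta$, $0.556\theta$, and $0.531\theta$.

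For $B>1$, the leading term in (10) is strictly increasing in $\gamma$. This extends the budget ordering in Corollary 2.3 of Anonymous (2026) from one orthogonal step to trees with dependent features.

## 4 DISCUSSION

The boundaries (5) and (8) come from the same worst case: full search captures as much signal as any candidate carries, while its closest competitors carry none. Below the boundary, averaging removes enough fitted noise to cover even this loss.

Sharpness here is a worst-case statement, and particular signals can benefit above the boundary. We have not determined the exact expected-risk boundary when (7) fails or $\mu_0>0$. Theorem 3.1 uses design assumptions that the posterior identity of Anonymous (2026) does not need. It does not cover row resampling or fully grown trees.

## APPENDIX CONTENTS

1. Appendix A lists the Gaussian facts used in the proofs.
2. Appendix B proves Theorem 2.1 in B.1–B.2, Theorem 2.2 in B.3, and Theorem 2.3 in B.4.
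3. Appendix C proves parts (i) and (ii) of Theorem 3.1 in C.1–C.3, and part (iii) in C.4.

Positive constants $c,c',C$ may change between occurrences. They may depend on fixed parameters, but not on $n$ or $p$.

## A GAUSSIAN TOOLS

**(G1) Concentration.** An $\omega$-Lipschitz function of a standard Gaussian vector has variance at most $\omega^2$. Each one-sided deviation of $\omega x$ from its mean has probability at most $e^{-x^2/2}$ (Boucheron et al., 2013, Theorems 3.20 and 5.6).

**(G2) Sudakov–Fernique inequality.** Let $U,V$ be Gaussian vectors with the same mean vector and $\operatorname{Var}(U_i-U_j)\le\operatorname{Var}(V_i-V_j)$ for all $i,j$. Then $\mathbb E\max_iU_i\le\mathbb E\max_iV_i$ (Adler & Taylor, 2007, Theorem 2.2.3). Comparing one atom from each group with independent variables shows that (3) satisfies $q\ge\{1-o(1)\}\,\omega\sqrt{2(1-\mu)\log p}$.

**(G3) Slepian's inequality.** Let $U,V$ be centered Gaussian vectors with unit variances and $\mathbb EU_iU_j\le\mathbb EV_iV_j$. Then $\Pr(U_i<u_i\ \forall i)\le\Pr(V_i<u_i\ \forall i)$ for all thresholds $u_i$ (Slepian, 1962).

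**(G4) Normal tails.** For $x,h\ge0$, the normal upper tail satisfies $2\bar\Phi(x)\le e^{-x^2/2}$ and $\bar\Phi(x+h)\le e^{-h^2/2}\bar\Phi(x)$. Also, $\bar\Phi(x)\sim e^{-x^2/2}/(x\sqrt{2\pi})$ as $x\to\infty$.

The lower bounds share one calibration. Define $u$ by $p\bar\Phi(u)=1$, so that $u<\sqrt{2\log p}$ and $u\sim\sqrt{2\log p}$. Given $\rho\in(0,1)$ and $\kappa>0$, choose $S\subset[p]$ of size

$$|S|=\big\lceil\kappa/\bar\Phi\{(1-\rho)u\}\big\rceil=p^{(1-\rho)^2+o(1)}.$$

By (G4), for each fixed real $x$,

$$p\,\bar\Phi(u+x/u)\to e^{-x},\qquad |S|\,\bar\Phi\{(1-\rho)u+x/u\}\to\kappa e^{-(1-\rho)x}. \tag{11}$$

## B PROOFS FOR ONE SEARCH

### B.1 The finite-sample bound

Write $h_{(r)}=b_r\phi_{(r)}$, where $b_r\ge0$ and $\phi_{(r)}$ is the selected atom with the appropriate sign. Put $t_r=\langle F,\phi_{(r)}\rangle$. Expanding both risks gives

$$\Gamma=2A+\mathcal E-b_1^2, \tag{12}$$

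where

$$A=b_1t_1-\sum_r\pi_rb_rt_r,\qquad \mathcal E=\mathbb E_\xi\|\bar h_B\|^2=(1-\theta)\sum_r\pi_rb_r^2+\theta\Big\|\sum_r\pi_rh_{(r)}\Big\|^2 .$$

Distinct ranks belong to distinct groups, and $b_r\le b_1$. Therefore

$$\mathcal E\le b_1^2\big[1-\theta+\theta\{s_p+\mu(1-s_p)\}\big]=b_1^2\{1-\theta(1-\mu)(1-s_p)\}. \tag{13}$$

Let $x_-=\max(-x,0)$ and $\zeta=\sum_r\pi_r(t_r)_-$. Separating the first rank gives

$$A\le b_1\{(1-\gamma_p)\tau+\zeta\}. \tag{14}$$

**Lemma B.1 (Negative alignment is small)** For every dictionary and every $F$, we have $\mathbb E\zeta\le\omega/2$ and $\Pr\{\zeta>\omega(1/2+x)\}\le e^{-x^2/2}$.

*Proof.* Fix $\xi$ and define the seminorm $\|v\|_\xi=\max_{j\in\xi,\,\ell}|\langle v,\phi_{j\ell}\rangle|$. Let $\phi$ be the signed winning atom in $\xi$, and put $t_\xi=\langle F,\phi\rangle$. Then

$$\|Z-2F\|_\xi\ge\langle Z-2F,\phi\rangle=\|Z\|_\xi-2t_\xi,$$

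so

$$t_\xi\ge D_\xi(W):=\tfrac12\big\{\|\omega W+F\|_\xi-\|\omega W-F\|_\xi\big\}. \tag{15}$$

The function $D_\xi$ is odd and $\omega$-Lipschitz. By (G1), $\mathbb E(D_\xi)_-=\mathbb E|D_\xi|/2\le\omega/2$. Thus $\zeta$ is bounded by $\mathbb E_\xi(D_\xi)_-$, which is an $\omega$-Lipschitz function of $W$ with mean at most $\omega/2$. The tail bound follows from (G1). □

*Proof of Theorem 2.1(i).* Symmetry of $W$ and the triangle inequality give $\mathbb Eb_1\ge q$. By (G1) and Lemma B.1, with probability at least $1-2e^{-x^2/2}$, both $b_1\ge q-\omega x$ and $\zeta\le\omega(1/2+x)$. Substituting into (12)–(14) gives (4).

Now let $\mu<1$ be fixed. By (G2), $q/\omega\to\infty$, so we may take $x=\sqrt{q/\omega}$. Since $1-s_p\to2(1-\gamma)/(2-\gamma)$, the braces in (4) equal $2(1-\gamma)q\{\tau/q-\rho^*(\mu)+o(1)\}$. Under (5) this is eventually negative, and $b_1>0$ almost surely. □

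### B.2 Sharpness for one search

*Proof of Theorem 2.1(ii).* Take $\omega=1$ and use (11) with $\kappa=1$. The atoms are linearly independent, so we can choose $F$ with

$$\langle F,\phi_j\rangle=\sqrt{1-\mu}\,\rho u\,\mathbf 1\{j\in S\}.$$

For independent standard normals $U_0,\dots,U_p$, the scores can be represented as

$$\langle Z,\phi_j\rangle=\sqrt\mu\,U_0+\sqrt{1-\mu}\,y_j,\qquad y_j=\rho u\,\mathbf 1\{j\in S\}+U_j .$$

Hence $q\sim\sqrt{1-\mu}\,u$ and $\tau/q\to\rho$. Fix $K$ and consider the event on which:

- $0\le U_0\le1$;
- exactly one $j\in S$ has $y_j\in(u+1/u,\,u+2/u)$;
- exactly $K$ indices outside $S$ have $y_j\in(u,\,u+1/u)$;
- every remaining index has $|y_j|\le u$.

By independence, (11), and the Poisson limit for multinomial counts, its probability has a positive limit.

On this event, the top $K+1$ scores are positive and equal to $\{1+o(1)\}q$. Also, $t_1=\tau$ and $t_2=\dots=t_{K+1}=0$. By (2), the later ranks have total probability at most $(1-\gamma_p)^K$. Up to errors of size $C(1-\gamma)^K+o(1)$ with $C$ absolute, we therefore have

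$$\frac{A}{q^2}=(1-\gamma)\rho,\qquad \frac{\mathcal E-b_1^2}{q^2}=-\theta(1-\mu)\{1-s(\gamma)\}. \tag{16}$$

So $\Gamma/q^2$ equals $2(1-\gamma)\{\rho-\rho^*(\mu)\}$ up to such an error. Choose $K$ large enough that it is positive. □

### B.3 Random designs

*Proof of Theorem 2.2.* Let $\eta=\max_j|\widehat G_{jj}-1|$. A chi-square tail bound and $\log p=o(n)$ give $\eta=o_P(1)$. When $\eta<1$,

$$\max_j\hat\beta_j^2\le\frac M{1-\eta},\qquad \hat\beta_{j_*}^2\ge\frac M{1+\eta}.$$

In the $\Sigma$ inner product, the calculation in (13) holds with $\max_j\hat\beta_j^2$ in place of $b_1^2$. Since $\Gamma=2A_\beta+\mathcal E-\hat\beta_{j_*}^2$, part (i) follows.

For (ii), put $g=\Sigma\beta$ and $v=\beta^\top\Sigma\beta$. If $v>0$, define $V=X\beta/\sqrt v$ and $k=g/\sqrt v$, so that $\|k\|_\infty\le1$. If $v=0$, set $V=0$ and $k=0$. The matrix $\widetilde X=X-Vk^\top$ has independent $N(0,\Sigma-kk^\top)$ rows and is independent of $y$. With an additional independent standard normal $U$,

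$$w:=\frac{\widetilde X^\top y}{\|y\|}+Uk\sim N(0,\Sigma),\qquad z=\frac{V^\top y}{n}\,k+\frac{\|y\|}{n}(w-Uk).$$

Chebyshev's inequality gives $V^\top y/n=\sqrt v+O_P(\omega)$. The law of large numbers, applied to each term of $\|\sqrt vV+\varepsilon\|^2$, gives $\|y\|/n=\omega\{1+o_P(1)\}$. Since $q/\omega\to\infty$,

$$\|z-(g+\omega w)\|_\infty=o_P(q).$$

Under (5), $\|z\|_\infty=O_P(q)$. Hence, uniformly in $j$, both $\hat\beta_j$ and $z_j/\widehat G_{jj}^{1/2}$ are within some $\delta=o_P(q)$ of $g_j+\omega w_j$.

In every subset, the signed winner therefore attains the maximum of $|g_j+\omega w_j|$ up to $2\delta$. The argument for (15) then gives $t_\xi\ge D_\xi-\delta$, where $D_\xi$ is formed from the Gaussian scores $g+\omega w$. Thus $\zeta=o_P(q)$ and, as in (14),

$$A_\beta\le\sqrt M\,\{(1-\gamma_p)\tau+o_P(q)\}.$$

By (G1), $q-o_P(q)\le\sqrt M=O_P(q)$. Substituting into (6) proves (ii).

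For (iii), take the Gram matrix $\Sigma$ and the vector $g=(\langle F,\phi_j\rangle)_j$ from Appendix B.2. Use Gaussian errors and $\beta=\sigma n^{-1/2}\Sigma^{-1}g$. For fixed $p$, as $n\to\infty$, we have $\widehat G\to\Sigma$ in probability and $\sqrt n\,z/\sigma\Rightarrow N(g,\Sigma)$. The limit has no ties almost surely, so $(n/\sigma^2)(\Gamma,A_\beta,M)$ converges in law to the triple $(\Gamma,A,b_1^2)$ of Appendix B.2.

Let $n=n(p)$ grow fast enough. Then the two relations in (16) hold, to any prescribed accuracy, with probability bounded away from zero. The second rules out a larger coefficient in (6), and together they rule out a larger boundary. □

### B.4 Expected risk

The following lemma compares the laws of the full and restricted winners.

**Lemma B.2 (Winner comparison)** Let $z_1,\dots,z_p$ be independent with positive densities $f_j$, and let $G_j$ be the distribution function of $|z_j|$. For $m<p$, let $j_*$ and $J$ maximize $|z_j|$ over $[p]$ and over $\xi$, respectively. The total variation distance between the laws of $(j_*,z_{j_*})$ and $(J,z_J)$ is at most

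$$(1-\gamma_p)\chi(\gamma_p)+\mathbb E\{1-G_{j_*}(|z_{j_*}|)\}.$$

*Proof.* Abbreviate $\gamma=\gamma_p$ and $G_i=G_i(|x|)$. At $(j,x)$, the first law has density $f_j(x)\prod_{i\ne j}G_i$. Given $j\in\xi$, each other index is exposed with probability $(m-1)/(p-1)\le\gamma$. By Jensen's inequality, the density of the second law satisfies

$$\gamma f_j(x)\,\mathbb E\Big[\prod_{i\in\xi\setminus\{j\}}G_i\,\Big|\,j\in\xi\Big]\ge\gamma f_j(x)\prod_{i\ne j}G_i^{\gamma}.$$

Put $V=\prod_iG_i$. The ratio of the second density to the first is at least $\gamma V^{\gamma-1}G_j^{1-\gamma}\ge\gamma V^{\gamma-1}G_j$. The distance is therefore at most the expectation, under the first law, of

$$(1-\gamma V^{\gamma-1}G_j)_+\le(1-\gamma V^{\gamma-1})_++(1-G_j).$$

Under that law, $V$ is the distribution function of the maximum evaluated at the maximum, so it is uniform on $[0,1]$. With $v_0=\gamma^{1/(1-\gamma)}$,

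$$\int_0^1(1-\gamma v^{\gamma-1})_+\,dv=v_0^\gamma-v_0=(1-\gamma)\chi(\gamma).\qquad\square$$

*Proof of Theorem 2.3(i).* Take $\omega=1$ and write the scores as $z=g+w$, with $w\sim N(0,\Sigma)$. Put $\bar b=\mathbb Eb_1\in[q,2q]$. By (G2) and a union bound, $q\asymp\sqrt{\log p}$.

As in the proof of Proposition B.1 of Anonymous (2026), split off an independent standard Gaussian vector $U$:

$$z=\nu+\sqrt{\lambda_0}\,U,\qquad \nu\sim N(g,\Sigma-\lambda_0I).$$

*No coordinate dominates given $\nu$.* Consider the $2p$ signed coordinates. Each nontrivial increment of $z$ has variance at most 4, and passing to $\nu$ lowers that variance by at least $2\lambda_0$. With $\alpha=\sqrt{1-\lambda_0/2}$, (G2) and convexity give

$$\mathbb E\|\nu\|_\infty\le\mathbb E\|g+\alpha w\|_\infty\le\alpha\bar b+(1-\alpha)\tau\le\bar b-(1-\alpha)(1-\rho)q .$$

Fix $0<\delta\le(1-\alpha)(1-\rho)/4$. By (G1) and Markov's inequality, with probability tending to one, $\nu$ satisfies

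$$\|\nu\|_\infty\le\bar b-3\delta q,\qquad \Pr(b_1>\bar b-\delta q\mid\nu)\ge\tfrac12 .$$

Condition on such a $\nu$. Put $\psi_j(x)=\Pr(|z_j|>x\mid\nu)$ and $x_0=\bar b-2\delta q$. A union bound gives $\sum_j\psi_j(x_0+\delta q)\ge1/2$. The two inequalities in (G4) then yield, for some $c>0$,

$$\max_j\psi_j(x_0)\le p^{-c},\qquad \sum_j\psi_j(x_0)\ge p^c/2. \tag{17}$$

*The leading ranks have only bulk correlations.* Choose $x_1\ge x_0$ with $\sum_j\psi_j(x_1)=\log p$. The scores are conditionally independent, so the number of $j$ with $|z_j|>x_1$ diverges in probability. The conditional probability that two of these coordinates have absolute correlation above $\mu_0+\epsilon$ is at most $(\log p)\,p^{o(1)-c}\to0$.

Since $\delta$ and $\epsilon$ can be arbitrarily small, $b_r=\bar b+o_P(q)$ for each fixed $r$. Truncating ranks with (2) also gives

$$\mathcal E-b_1^2\le-\theta(1-\mu_0)\{1-s(\gamma)\}\bar b^2+o_P(q^2),\qquad A=\bar b\Big(t_1-\sum_r\pi_rt_r\Big)+o_P(q^2). \tag{18}$$

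Combining the first bound with (14) and Lemma B.1,

$$\Gamma\le2(1-\gamma)\bar b\,\{\rho q-\rho^*(\mu_0)\bar b\}+o_P(q^2).$$

As $\bar b\ge q$, the claim in probability follows.

*Expected alignment.* Apply Lemma B.2 conditionally on $\nu$. The function $(j,x)\mapsto\{\operatorname{sgn}(x)g_j\}_+$ takes values in $[0,\tau]$. The remainder in that lemma has expectation $o(1)$, by (17) and $\Pr(b_1\ge x_0)\to1$. Hence

$$\mathbb E\Big(t_1-\sum_r\pi_rt_r\Big)\le\tau\{(1-\gamma)\chi(\gamma)+o(1)\}+\mathbb E\zeta,\qquad \mathbb E\zeta\le\tfrac12 .$$

The remainders in (18) can be taken to be at most $C(b_1^2+q^2)$ in absolute value, and $b_1/q$ is bounded in $L_4$. We may therefore take expectations, obtaining

$$\mathbb E\Gamma\le2(1-\gamma)\bar b\,\{\chi(\gamma)\rho q-\rho^*(\mu_0)\bar b\}+o(q^2).$$

This is eventually negative when $\chi(\gamma)\rho<\rho^*(\mu_0)$. □

*Proof of Theorem 2.3(ii).* Take $\omega=1$. Use (11) with $e^{-\kappa}=\gamma^{1/(1-\gamma)}$, and set $g=\rho u\mathbf 1_S$.

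Consider a search exposing a fraction $\alpha\in\{\gamma,1\}$ of the coordinates. Form $u(\max_j|z_j|-u)$ separately over the exposed coordinates inside and outside $S$. By (11), these two variables converge to independent limits with distribution functions

$$\exp(-\alpha\kappa e^{-(1-\rho)x})\qquad\text{and}\qquad\exp(-2\alpha e^{-x}).$$

Let $V_\alpha$ have the second law, which does not depend on $\rho$. The probability that the winner lies in $S$ tends to

$$P_\alpha(\rho)=1-\mathbb E\exp(-\alpha\kappa e^{-(1-\rho)V_\alpha}).$$

The probability of a winner in $S$ with a negative score tends to zero. Also, $b_r/q\to1$ in probability for each fixed $r$. By (12), orthogonality, and the same uniform integrability,

$$\mathbb E\Gamma/q^2\to2\rho\{P_1(\rho)-P_\gamma(\rho)\}-\theta\{1-s(\gamma)\}.$$

As $\rho\uparrow1$, the difference $P_1(\rho)-P_\gamma(\rho)$ tends to $e^{-\gamma\kappa}-e^{-\kappa}=(1-\gamma)\chi(\gamma)$. The displayed limit thus tends to $2(1-\gamma)\{\chi(\gamma)-\theta/(2-\gamma)\}$, which is positive if (7) fails.

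For $\rho>1$, take $g=\rho qe_1$. With probability tending to one, $t_1=\rho q$ and all other $t_r$ vanish. Moreover, $b_1/q\to\rho$ in probability. Keeping only the first rank in $\mathcal E$ gives

$$\liminf\mathbb E\Gamma/q^2\ge(1-\gamma)(1-\theta\gamma)\rho^2>0.\qquad\square$$

## C PROOFS FOR FORESTS

### C.1 Split geometry

A *node* $v$ is a sequence of fewer than $d$ splits, each with a chosen side. Its cell is $R_v$. A *move* $a$ consists of a node $v$, a feature, and a cutpoint whose two children $R^-,R^+$ have positive probability. The *path* of $a$ consists of the moves leading to $v$, together with $a$. The number of moves on this path is the *level* of $a$.

Define the centered unit atom

$$\phi_a=\sqrt{\frac{P(R^-)P(R^+)}{P(R_v)}}\left\{\frac{\mathbf 1_{R^-}}{P(R^-)}-\frac{\mathbf 1_{R^+}}{P(R^+)}\right\}.$$

Define $\hat\phi_a$ in the same way with $P_n$ in place of $P$. Put

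$$g_a=\langle f,\hat\phi_a\rangle_{P_n},\qquad w_a=\langle\varepsilon,\hat\phi_a\rangle_{P_n},\qquad z_a=g_a+w_a .$$

CART selects the exposed move with the largest $|z_a|$. A tree with move set $T$ predicts $\bar Y+\sum_{a\in T}z_a\hat\phi_a$, and $\tau=\max_a|g_a|$.

*Concentration of the design.* There are at most $(2pL+1)^{2d}$ intersections of at most $2d$ grid half-spaces. By (A1), each has probability either zero or at least $c_0^{2d}$. By the multiplicative Chernoff bound and (A3), with probability tending to one they all satisfy

$$|P_n(R)-P(R)|\le P(R)/(\log p)^2 .$$

Each inner product of two atoms is a sum of four terms, one for each pair of children. On the event above, each term is approximated with relative error $O((\log p)^{-2})$. Thus, for $Q\in\{P_n,P\}$ and $\eta=C/(\log p)^2$,

$$\big|\langle\hat\phi_a,\hat\phi_{a'}\rangle_Q-\langle\phi_a,\phi_{a'}\rangle_P\big|\le\eta\,\big\langle|\phi_a|,|\phi_{a'}|\big\rangle_P\le\eta . \tag{19}$$

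We also have

$$\max_a\big|\langle f-\bar Y,\hat\phi_a\rangle_Q-g_a\big|=o_P(q). \tag{20}$$

For $Q=P_n$, the left side is zero. For $Q=P$, subtract a constant so that $\mathbb Ef=0$. Bernstein's inequality, (A3), and the same union bound give, with probability tending to one,

$$|(P_n-P)(f\mathbf 1_R)|\le C\|f\|_\infty\sqrt{P(R)\,d\log p/n}$$

for all these sets $R$. The coefficient of $\mathbf 1_{R^\pm}$ in $\hat\phi_a$ is at most $2P(R^\pm)^{-1/2}$ in absolute value. Since $\sqrt d\|f\|_\infty=o(\sigma)$ and $\bar Y=O_P(\sigma/\sqrt n)=o_P(q)$, (20) follows.

Say that two distinct moves *conflict* if their features are equal or adjacent in the graph of (A2). A conflicting pair is *minimal* if neither move lies on the other's path and the union of their paths contains no other conflicting pair.

**Lemma C.1 (Population correlations)**

(i) Let $\mathcal U$ be a union of paths. If $b\in\mathcal U$ conflicts with no move in $\mathcal U$, then $\phi_b$ is $P$-orthogonal to the atom of every other move in $\mathcal U$.

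(ii) A minimal pair $a,a'$ satisfies $|\langle\phi_a,\phi_{a'}\rangle_P|\le r_0:=\sqrt{1-c_0}$.

*Proof.* (i) Let $b'\ne b$. If one move lies on the other's path, the earlier atom is constant on the support of the later one, which is centered. Otherwise write $\phi_b=\mathbf 1_Rh(X_j)$, where $R$ is the cell that $b$ splits. Both $\mathbf 1_R$ and $\phi_{b'}$ depend only on non-neighbors of $j$. By (A2), $h(X_j)$ is independent of them and has mean zero. The inner product vanishes in either case.

(ii) Let $v,v'$ be the two nodes and $r$ the inner product. Suppose first that $v\ne v'$. If the same moves lead to both nodes, their cells are disjoint and $r=0$. Otherwise, after relabeling, some move leads to $v$ but not to $v'$. By minimality, $\phi_{a'}$ does not depend on that move's feature. Given all other bins, (A1) puts $X$ outside $R_v$ with probability at least $c_0$. Hence

$$r^2\le\|\phi_{a'}\mathbf 1_{R_v}\|_P^2\le1-c_0 .$$

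Now suppose $v=v'$. By minimality, neither feature was used to reach $v$. If the features differ, condition on all bins except that of the feature of $a$. The split indicator of $a$ has conditional variance at least $c_0(1-c_0)$, while its variance within the cell is at most $1/4$. Since $c_0\le1/2$, this gives $1-r^2\ge4c_0(1-c_0)\ge c_0$.

If the features agree, let $\alpha<\alpha'$ be the conditional probabilities of the two left children. Then $\alpha'-\alpha\ge c_0$, and

$$r^2=\frac{\alpha(1-\alpha')}{\alpha'(1-\alpha)}\le\frac{\alpha}{\alpha'}\le1-c_0 .\qquad\square$$

### C.2 Reachable moves

Condition on a design satisfying (19) and $\tau\le\rho q$. Rescale so that $\sigma^2/n=1$. Then $q^2=2\log p$, and the $w_a$ are jointly Gaussian with covariances $\langle\hat\phi_a,\hat\phi_{a'}\rangle_{P_n}$. Set

$$K=\lceil(\log p)^2\rceil,\qquad \Lambda=\Delta(\log p)^5,\qquad q_-=\sqrt{2\log\{(p-d)/\Lambda\}} .$$

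By (A3), $(2\Lambda)^d=p^{o(1)}$ and $q_-\sim q$. At each node $v$, choose a threshold $\lambda_v\in[q_-,q+\tau]$ such that

$$\sum_{a\text{ at }v}e_a=\Lambda,\qquad\text{where } e_a=e^{-u_a^2/2},\quad u_a=\lambda_v-|g_a| .$$

Such a threshold exists for large $p$. The node has between $p-d$ and $pL$ moves, so the sum is at least $\Lambda$ at the left endpoint and at most $L$ at the right endpoint. For large $p$,

$$(1-\rho)q/2\le u_a\le2q,\qquad e_a\le p^{-(1-\rho)^2/4}. \tag{21}$$

A move $a$ at $v$ is *high* if $|z_a|\ge\lambda_v$. This forces $|w_a|\ge u_a$, so it has probability at most $e_a$. A node is *reachable* if all moves leading to it are high. A move is reachable if it is high and its node is reachable.

The empirical atoms leading to $v$ are orthonormal, and they are orthogonal to every empirical atom at $v$. Their scores are therefore independent of one another and of all scores at $v$. Summing the product of their weights $e_a$ over nodes of length $l$ gives $(2\Lambda)^l$. Hence, for any events $\mathcal B_v$ determined by the scores at $v$,

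$$\Pr(\mathcal B_v\text{ occurs at some reachable }v)\le(2\Lambda)^d\max_v\Pr(\mathcal B_v)=p^{o(1)}\max_v\Pr(\mathcal B_v). \tag{22}$$

**Lemma C.2 (Structure of reachable moves)** Fix $\epsilon>0$. With probability tending to one, uniformly over the designs above:

(a) every move at a reachable node has $|w_a|\le(1+\epsilon)q$;

(b) every reachable node has high moves on at least $K$ features;

(c) no two reachable moves conflict, so their population atoms are orthonormal.

*Proof.* **(a)** At a fixed node, the failure probability is at most $Lp^{-2\epsilon}$. Apply (22).

**(b)** Fix $v$ and discard the moves that conflict with a move leading to $v$. There are at most $d\Delta L$ of them, so by (21) their total weight $\sum e_a$ is $o(1)$. Keep only the heaviest move of each remaining feature. Then keep only the heaviest class of a proper $\Delta$-coloring of the graph.

The retained weight is at least $(\log p)^5/(2L)$, and each move has weight at most one. We can therefore find $K$ disjoint sets $I$ of retained moves, each of weight at least $(\log p)^2$.

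By Lemma C.1(i) and (19), the retained scores have absolute correlations at most $\eta$. Put $\tilde w_a=\operatorname{sgn}(g_a)w_a$, with $\operatorname{sgn}(0)=1$. If $\tilde w_a\ge u_a$, then $a$ is high. Using (G3), compare the $\tilde w_a$ with $\sqrt\eta\,U_0+\sqrt{1-\eta}\,U_a$ for independent standard normals $U_0,U_a$. Separating the event $U_0<-q$ gives

$$\Pr(I\text{ contains no high move})\le\bar\Phi(q)+\exp\Big\{-\sum_{a\in I}\bar\Phi\Big(\frac{u_a+\sqrt\eta\,q}{\sqrt{1-\eta}}\Big)\Big\}.$$

Since $\eta=O(q^{-4})$, each argument of $\bar\Phi$ in the sum is at most $u_a+C/q$. By (G4) and (21), each summand is then at least $ce_a/q$. The right side is at most $p^{-1}+\exp\{-c(\log p)^{3/2}\}\le2/p$. So (b) fails at $v$ with probability at most $2K/p$, and (22) applies.

**(c)** At a fixed node, the probability that some high move conflicts with a move leading to that node is at most $d\Delta Lp^{-c}$. By (22), we may exclude this at all reachable nodes. If a reachable conflicting pair remains, one with the smallest sum of levels is minimal. It thus suffices to show that the expected number of reachable minimal pairs tends to zero.

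Fix a minimal pair $a,a'$ with $u_a\le u_{a'}$. Let $\mathcal V$ be the set of other moves on their paths. If all these moves are high, then for one of at most $2^{2d}$ choices of signs,

$$\sum_{b\in\mathcal V}u_b(\pm w_b)+\frac{u_a}{1+r_0}(\pm w_a\pm w_{a'})\ge D:=\sum_{b\in\mathcal V}u_b^2+\frac{2u_a^2}{1+r_0}.$$

By Lemma C.1, (19), and (21), the left side has variance at most $D+\eta(4dq)^2=D+o(\log p)$. By the exponential Markov inequality, each sign choice has probability at most $p^{o(1)}e^{-D/2}$. Since $2/(1+r_0)>1$, (21) gives

$$\Pr(a,a'\text{ reachable})\le p^{o(1)}\,e_a^{2/(1+r_0)}\prod_{b\in\mathcal V}e_b\le p^{-c'+o(1)}(e_a+e_{a'})\prod_{b\in\mathcal V}e_b .$$

For fixed nodes $v,v'$, the sum of $e_a+e_{a'}$ over conflicting pairs is at most $2\Delta L\Lambda$. To sum the product over pairs of nodes, choose $v$ first. Then choose the number of moves shared with $v'$, the side taken after the last shared move, and the remaining moves to $v'$. This bounds the sum by $2d(2\Lambda)^{2d}$.

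The expected number of reachable minimal pairs is therefore at most $p^{-c'+o(1)}\to0$. Orthonormality follows from Lemma C.1(i). □

### C.3 The risk comparison

*Proof of Theorem 3.1(i)–(ii).* Fix $0<\epsilon<1-\rho$ and work on the event of Lemma C.2. At each node, rank the features by their best move, placing features without a move last.

Let $\mathcal K$ be the set of moves whose paths use, at every level, the best move of one of the top $K$ features. By induction and (b), all moves in $\mathcal K$ are reachable. The greedy tree $T_*$ is contained in $\mathcal K$.

A move $a\in\mathcal K$ with successive ranks $r_1,\dots,r_l$ belongs to a randomized tree with probability $\pi_a=\pi_{r_1}\cdots\pi_{r_l}$. Each rank sequence corresponds to $2^{l-1}$ choices of sides. By (2),

$$\sum_{\mathcal K}\pi_a=N+o(N),\qquad \sum_{\mathcal K}\pi_a^2=N-\Psi_d\{s(\gamma)\}+o(N),\qquad \sum_{T_*}(1-\pi_a)=\Psi_d(\gamma)+o(N). \tag{23}$$

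Here we used that $\gamma_p^l\to\gamma^l$ and $s_p^l\to s(\gamma)^l$ uniformly in $l$, because $\gamma<1$.

*Moves outside $\mathcal K$ are negligible.* A randomized tree leaves $\mathcal K$ with probability at most $N(1-\gamma_p)^K\le1/p$. A union bound over all moves gives $\max_a|z_a|\le C\sqrt d\,q$ with probability tending to one. By (19) and (20), any partial sum of a tree's expansion then has norm at most $p^{o(1)}$, and its inner product with $f-\bar Y$ is at most $p^{o(1)}$ in absolute value. Deleting the moves outside $\mathcal K$ therefore changes the forest risk by $o(1)$.

*Diagonal form of the risk.* Put $t_a=\operatorname{sgn}(z_a)g_a$. For $a\in\mathcal K$ and large $p$, reachability and (a) give

$$(1-\epsilon)q\le|z_a|\le3q,\qquad \big||z_a|-t_a\big|=|w_a|\le(1+\epsilon)q,\qquad -2\epsilon q\le t_a\le\rho q . \tag{24}$$

Atoms on the same level of a tree have disjoint supports. Hence

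$$\Big\|\sum_{a\in T}|\phi_a|\Big\|_P\le\sum_{l=1}^d2^{(l-1)/2}\le C\sqrt N .$$

By (c) and (19), the truncated expansions of any two trees $T,T'$ have $Q$-inner product $\sum_{a\in T\cap T'\cap\mathcal K}z_a^2+O(\eta Nq^2)$. Set $c_a=1-\theta+\theta\pi_a\in[0,1]$. Averaging over trees and using (20),

$$\begin{aligned}\mathcal R(\bar H_B)-\mathcal R(\bar Y)&=\sum_{a\in\mathcal K}\pi_a\big(c_az_a^2-2|z_a|t_a\big)+o_P(Nq^2),\\ \mathcal R(H_*)-\mathcal R(\bar Y)&=\sum_{a\in T_*}\big(z_a^2-2|z_a|t_a\big)+o_P(Nq^2).\end{aligned} \tag{25}$$

*Bounding each contribution.* For $a\in\mathcal K\setminus T_*$, (24) gives

$$c_az_a^2-2|z_a|t_a\le c_a(z_a^2-2|z_a|t_a)+C\epsilon q^2\le c_aw_a^2+C\epsilon q^2\le(c_a+C\epsilon)q^2 .$$

For $a\in T_*$, use the identity $1-\pi_ac_a=(1-\pi_a)(1+\theta\pi_a)$. The contribution of $a$ to $\Gamma$ is

$$(1-\pi_a)\{2|z_a|t_a-(1+\theta\pi_a)z_a^2\}\le\{2\rho(1-\pi_a)+\pi_ac_a-1+C\epsilon\}q^2 .$$

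The inequality holds because $t_a\le\rho q$ and $x\mapsto2\rho qx-(1+\theta\pi_a)x^2$ is decreasing for $x\ge\rho q$. Summing with (23),

$$\Gamma/q^2\le2\rho\,\Psi_d(\gamma)-\theta\,\Psi_d\{s(\gamma)\}+C\epsilon N+o_P(N),$$

with $C$ independent of $\epsilon$. Since $\epsilon$ is arbitrary and $\Psi_d(\gamma)\ge(1-\gamma)N$, this proves (9).

If $\tau=o_P(q)$, then (24) gives $|z_a|=q+o_P(q)$ and $t_a=o_P(q)$, uniformly on $\mathcal K$. Equations (23) and (25) now give (10). □

### C.4 Sharpness at every fixed depth

*Proof of Theorem 3.1(iii).* Let $P$ be uniform on $\{-1,1\}^p$. We first work in the limiting experiment $Z=f+W$, where $W$ is standard Gaussian in $L_2(P)$. At a node of length $l$, the atoms are $\phi_{v,j}=2^{l/2}\mathbf 1_{R_v}x_j$, up to an irrelevant sign. Appendices C.2 and C.3 apply with $P_n=P$.

*The signal.* Take $u$ and $S$ from (11) with $\kappa=1$, and put $\tau=\rho u$. Write $x_I=\prod_{i\in I}x_i$ and define

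$$f=\tau\sum_{I\subseteq S,\ 1\le|I|\le d}\iota_I\,(\sqrt2-1)^{|I|-1}x_I,\qquad \iota_I\in\{-1,1\}.$$

Features outside $S$ have $g_{v,j}=0$. Let $J$ be the set of features in $S$ used to reach $v$. For $j\in S\setminus J$,

$$g_{v,j}=2^{-l/2}\tau\sum_{I\subseteq J}\iota_{I\cup\{j\}}(\sqrt2-1)^{|I|}x_I,\qquad |g_{v,j}|\le2^{(|J|-l)/2}\tau, \tag{26}$$

where $x_I$ takes its constant value on $R_v$.

Choose the signs $\iota_I$ independently and uniformly. If $|J|=l$, then $g_{v,j}=\tau$ with probability $2^{-2^l}$, independently over $j$. There are only polynomially many such nodes in $|S|$. By Hoeffding's inequality, we can fix signs for which each of them has at least $c|S|$ features with $g_{v,j}=\tau$.

It follows that there are at least $c|S|^N$ complete trees $T$ that use distinct features of $S$ and have $g_a=\tau$ at every move.

*An event of positive probability.* Fix an integer $K_0$, and put $u_\pm=u\pm C_0/u$. For each such tree $T$, let $E_T$ be the event that, at every node of $T$:

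1. the move of $T$ has $z_a>u_+$;
2. every other move with a feature in $S$ has $|z_a|\le u_-$;
3. all features outside $S$ have $|z_a|\le u_+$, and at least $K_0$ of them have $|z_a|>u_-$.

For a feature $j$ not used by $T$, the noise vector $(w_{v,j})_{v\in T}$ involves only characters $x_{I\cup\{j\}}$ with $I$ a set of features of $T$. These vectors are therefore independent across such $j$. They are also independent of the corresponding vectors for the features of $T$. We bound the three resulting factors of $\Pr(E_T)$.

For features outside $S$, the scores at each node are independent standard normals. By (11) and a union bound over the $N$ nodes, condition 3 has probability at least $1/2$ when $C_0$ is large enough.

Each feature of $S$ not used by $T$ violates condition 2 with probability at most $2N\bar\Phi(u_--\tau)\le C/|S|$. So the probability that none does is bounded away from zero.

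The atoms of $T$ are orthonormal, so condition 1 has probability $\bar\Phi(u_+-\tau)^N\ge c|S|^{-N}$. Given that condition, their noise coordinates equal $u-\tau+o_P(1)$. Consider any other atom $\phi_{v,j}$ at a node of $T$, with $j$ a feature of $T$. It is orthogonal to every atom of $T$ except possibly the one using $j$, with which its correlation is at most $2^{-1/2}$. Conditionally, its absolute score is therefore at most

$$\tau+2^{-1/2}(u-\tau)+O_P(1),$$

which is below $u_-$ with probability tending to one.

Thus $\Pr(E_T)\ge c|S|^{-N}$, uniformly in $T$. On $E_T$ the greedy tree is $T$, so these events are disjoint. Their union $E$ has probability bounded away from zero.

*The risk on $E$.* Fix a small $\epsilon>0$. Since $|S|=p^{(1-\rho)^2+o(1)}$, (22) shows that, with probability tending to one,

$$\max_{j\in S}|w_{v,j}|\le(1-\rho+\epsilon)q\qquad\text{at every reachable node }v.$$

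Together with Lemma C.2, this gives $|z_a|=\{1+O(\epsilon)\}q$ for all $a\in\mathcal K$.

Suppose a reachable node was reached using a feature outside $S$. By (26), every score from $S$ at that node is at most $(\rho/\sqrt2+1-\rho+\epsilon)q<q_-$ in absolute value. All high moves there consequently have $g_a=0$.

On $E$, the greedy moves have $t_a=\tau$. At each greedy node, ranks $2,\dots,K_0$ belong to features outside $S$. Every nongreedy move whose successive ranks are all at most $K_0$ therefore has $t_a=0$. The remaining nongreedy moves have $\sum\pi_a\le Nd(1-\gamma_p)^{K_0}$. By (23) and (25),

$$\Gamma/q^2\ge2\Psi_d(\gamma)(\rho-\rho_d^*)-C\epsilon-C(1-\gamma)^{K_0}-o_P(1)\qquad\text{on }E,$$

where $C$ does not depend on $\epsilon$ or $K_0$. Taking $\epsilon$ small and $K_0$ large gives $\liminf\Pr(\Gamma>0)>0$.

*Return to samples.* Fix $p$, use the regression function $\sigma f/\sqrt n$, and let $n\to\infty$. The empirical frequencies of the $2^p$ design points converge to their probabilities. The scores, multiplied by $\sqrt n/\sigma$, converge jointly in law to those of the limiting experiment, which almost surely has no ties at any node. Hence $n\Gamma/\sigma^2$ converges in law to the limiting gap, for either choice of $Q$.

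The rescaled signal level converges in probability to $\rho u<\rho\sqrt{2\log p}$, and the supremum norm of the regression function tends to zero. Letting $n=n(p)$ grow fast enough therefore satisfies every hypothesis of Theorem 3.1 and preserves $\liminf\Pr(\Gamma>0)>0$. □
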